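# On the Asymptotic Loss Curve of Kernel Flows at Scattered Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel Flows selects a kernel by requiring that the interpolant change little when half of the data are removed. Chen, Owhadi and Stuart showed that, for Gaussian data on a periodic lattice, this rule selects half of the smoothness of the target. Their Fourier argument does not apply to scattered points or to operators with variable coefficients. We establish the same limit for independent random points and random halving, for deterministic as well as Gaussian targets. The kernels may come from the Laplacian of a closed manifold, or from an elliptic operator with measurable coefficients on a Lipschitz domain. We determine the exponent of the loss uniformly in the order of the kernel, including orders for which the model is mis-specified. We also show that the selected interpolant adapts to unknown smoothness at the optimal noiseless exponent, and we identify the limit of empirical Bayes in the same setting.

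## 1 Introduction

The accuracy of kernel interpolation depends on the kernel, which is usually chosen from the data. The classical rule is empirical Bayes (EB), which maximizes a Gaussian likelihood. Owhadi and Yoo (2019) proposed Kernel Flows (KF) as an alternative that needs no probabilistic model. It repeatedly discards a random half of the data and seeks the kernel for which the relative change of the interpolant, in the norm of the reproducing kernel Hilbert space (RKHS), is smallest.

Chen, Owhadi and Stuart (2021) found that the two rules have different limits. They considered the kernels $(-\Delta)^{-t}$ on the $d$-dimensional torus and a Gaussian target of Sobolev smoothness $s$. The target is observed on a dyadic lattice, and the subsample is the next coarser lattice. Then EB selects $t=s+d/2$ in the limit, while KF selects $t=s/2$. Their experiments suggest the same limits for an operator with a discontinuous coefficient. Their proof, however, rests on Fourier formulas for lattice interpolants, and it leaves open what KF selects on scattered data.

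The value $s/2$ also appears in the noiseless learning curve of Li, Zhang and Lin (2023), whose exponent stops improving once the target is twice as smooth as the RKHS. They reach the interpolation regime by a monotonicity argument: increase the regularization parameter, in the operator order, until the random operator becomes tractable. We use this idea in two directions. Increasing the ridge bounds the KF loss from above. Increasing the inverse length scale of the kernel bounds it from below.

### 1.1 Our contributions

For a target of smoothness $s$ observed at $n$ independent points, we prove that the KF loss of the kernel of order $t$ is
$$
\rho_n(t)=
\begin{cases}
n^{-2t/d+o(1)}, & t\le s/2,\\
n^{-2(s-t)/d+o(1)}, & s/2\le t\le s,\\
n^{o(1)}, & t\ge s,
\end{cases}
$$
almost surely and uniformly in $t$.

- It follows that KF converges to $s/2$ (Theorem 3.1). No lattice, stationarity, Gaussianity or bound on the mesh ratio is needed.
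- The interpolant selected by KF has $L^2$ error at most $n^{-s/d+o(1)}$ for every target in the Sobolev space of order $s$, without knowledge of $s$ (Theorem 3.3).
- EB converges to $s+d/2$ for the targets and random designs of Theorem 3.1 (Theorem 3.5).
- The main tool is a lower bound on the effect of deleting data (Lemma 4.2). It holds for arbitrary data values and tolerates the tight clusters of a random design.

### 1.2 Related works

To our knowledge, the lattice theorem of Chen et al. (2021) is the only earlier result that identifies the order selected by KF. For EB, Karvonen (2023) treated deterministic targets, and Korte-Stapff, Karvonen and Moulines (2025) treated random fields on manifolds. Both identify the limit for quasi-uniform points. Independent points are not quasi-uniform, since their mesh ratio grows polynomially.

The doubling of the interpolation rate for smooth targets goes back to Schaback (1999). Inverse and saturation theorems were proved by Schaback and Wendland (2002) and sharpened by Wenzel (2026). Wenzel and Santin (2026) applied such statements to the choice of the shape parameter. These results infer smoothness from convergence rates along quasi-uniform sets. For KF we need a lower bound at every large sample size, for the difference of two interpolants, simultaneously for all orders.

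Minorizing a kernel by a diagonally dominant one is the classical way to bound the smallest eigenvalue of a Gram matrix (Narcowich and Ward, 1991; Schaback, 1995). Near orthogonality of separated clusters appears in the study of Vandermonde matrices (Batenkov et al., 2021). Lemma 4.2 combines these two ideas with the averaging over subsamples.

**Notations.** The order $t$ ranges over a fixed interval $I=[t_0,t_1]$ with $t_0>d/2$. Constants $c,C>0$ do not depend on $n$ or $t$. We write $a\lessapprox b$ if, for every $\varepsilon>0$, we have $a\le n^\varepsilon b$ for all large $n$, uniformly in $t\in I$. The symbol $\preceq$ denotes the order of quadratic forms.

## 2 Preliminaries

### 2.1 The kernels

Let $\mathcal X$ be a separable metric space with a Borel probability measure $\mu$. Let $(e_j)_{j\ge1}$ be an orthonormal basis of $L^2(\mu)$ consisting of continuous functions. Let $Ae_j=\omega_j^2e_j$ with $1\le\omega_1\le\omega_2\le\cdots$. The heat kernel of $A$ is
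$$p_\tau(x,y)=\sum_j e^{-\tau\omega_j^2}e_j(x)e_j(y).$$

**Assumption 1 (Dimension).** We have $\omega_j\asymp j^{1/d}$, and every ball of radius $r$ has measure at most $Cr^d$.

**Assumption 2 (Heat kernel).** For all $\tau>0$ and $x,y\in\mathcal X$,
$$|p_\tau(x,y)|\le C\tau^{-d/2}\exp\big(-c\operatorname{dist}(x,y)^2/\tau\big).$$
Moreover, $\int p_1(x,x)^{-b}\,d\mu(x)<\infty$ for some $b>0$.

Both assumptions hold, with normalized volume as $\mu$, in the following cases.

- $A=1-\Delta$ on a closed connected Riemannian manifold.
- $A=1-\nabla\cdot(\mathsf a\nabla)$ on a bounded Lipschitz domain with Dirichlet or Neumann conditions, where $\mathsf a$ is measurable, symmetric, bounded and uniformly elliptic.

The Gaussian bounds are in Davies (1989, Chapters 3 and 5). The growth of $\omega_j$ follows from Weyl's law and the min-max principle. For the integrability condition, use $p_1(x,x)\ge ce_1(x)^2$. The function $e_1$ is constant except in the Dirichlet case, where Harnack chains give $e_1(x)\ge c\operatorname{dist}(x,\partial\mathcal X)^C$.

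For $g=\sum_jg_je_j$, put $\|g\|_q^2=\sum_j\omega_j^{2q}g_j^2$, and let $H^q$ be the corresponding space. Thus $\|\cdot\|_0$ is the $L^2$ norm. Taking $\tau=\omega^{-2}$ in Assumption 2 gives
$$\sum_{\omega_j\le\omega}e_j(x)^2\le C\omega^d. \tag{1}$$
Hence, for $t>d/2$, the space $H^t$ is an RKHS of bounded continuous functions. Its kernel is the Whittle–Matérn kernel
$$k_t(x,y)=\sum_j\omega_j^{-2t}e_j(x)e_j(y).$$
In the terminology of Li et al. (2023), it has eigenvalue decay $\beta=2t/d$ and embedding index $1/\beta$.

### 2.2 The Kernel Flows loss

We observe a function $f$ without noise on $X=\{x_1,\dots,x_n\}$. For $Y\subset X$, let $I_Y^tf$ be the element of least $H^t$ norm that agrees with $f$ on $Y$. On $H^t$, the map $I^t_Y$ is the orthogonal projection onto $\operatorname{span}\{k_t(x,\cdot):x\in Y\}$.

A *design* consists of $X$ and a probability distribution on subsets $S\subset X$. We write $\mathbb P_S$ and $\mathbb E_S$ for this distribution. With $u_t=I_X^tf$, define
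$$
D(t)=\mathbb E_S\|u_t-I_S^tf\|_t^2,\qquad N(t)=\|u_t\|_t^2,\qquad \rho_n(t)=\frac{D(t)}{N(t)} .
$$
Since $I^t_Sf=I^t_Su_t$, we have $\rho_n\le1$. The KF estimator $\hat t_{\rm KF}$ is any minimizer of $\rho_n$ on $I$.

Our main example is the **random design**. The points $x_i$ are independent with law $\mu$, and $\mathbb E_S$ is the average over all subsets of size $\lfloor n/2\rfloor$. We also allow the average over $M_n$ independent uniformly drawn subsets of that size, provided $M_n/\log n\to\infty$.

### 2.3 Regular designs

For a finite set $Y$, let $h(Y)$ be the least $h$ such that
$$\|g\|_0\le h^{t_0}\|g\|_{t_0}\quad\text{for all } g\in H^{t_0}\text{ that vanish on }Y. \tag{2}$$

**Definition 2.1.** A sequence of designs is *regular* if the following conditions hold for large $n$.

- **(R1)** There is $h_n=n^{-1/d+o(1)}$ such that $\mathbb P_S(h(S)>h_n)=O(n^{-p})$ for every $p$.
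- **(R2)** For some $C_0\ge 1/d$, all distances $\operatorname{dist}(x_i,x_j)$ with $i\ne j$ and all values $p_1(x_i,x_i)$ are at least $n^{-C_0}$.
- **(R3)** For every $\varepsilon>0$ there is $\pi_\varepsilon>0$ such that, for large $n$, the set $X$ splits into groups at mutual distance at least $n^{-1/d-\varepsilon}$, and each group is disjoint from $S$ with probability at least $\pi_\varepsilon$.

**Proposition 2.2.** Under Assumptions 1 and 2, the random design is almost surely regular.

By Lemma B.1, the Gram matrices $\mathbb K_t=k_t(X,X)$ of a regular design are invertible for large $n$. The interpolants are therefore defined even when $f\notin H^t$.

## 3 Main Results

Assumptions 1 and 2 are in force from now on. To identify a limit, we need the target to have a definite smoothness.

**Assumption 3 (Source condition).** For some $s>t_0$, we have $\sum_{\omega_j>\omega}f_j^2=\omega^{-2s+o(1)}$ as $\omega\to\infty$.

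This implies $f\in H^q$ for all $q<s$. It holds if $|f_j|\asymp\omega_j^{-s}j^{-1/2}$, which is the source condition of Li et al. (2023). It also holds almost surely for the Gaussian field $f=\sum_j\omega_j^{-s-d/2}\xi_je_j$ with independent standard normal $\xi_j$, by the strong law of large numbers on dyadic blocks of indices.

### 3.1 The loss curve

Put $\gamma_s(t)=\min\{t,(s-t)_+\}$.

**Theorem 3.1.** Under Assumption 3, for every regular sequence of designs,
$$\sup_{t\in I}\Big|\frac{\log\rho_n(t)}{\log n}+\frac2d\,\gamma_s(t)\Big|\longrightarrow0 .$$
Consequently, $\hat t_{\rm KF}$ converges to the point of $I$ nearest to $s/2$. Moreover,
$$\|f-u_t\|_0^2\lessapprox n^{-2t/d}D(t). \tag{3}$$
In particular, these conclusions hold almost surely for the random design.

**Remark 3.2.** Inequality (3) justifies the premise of KF. The observable effect of halving the data controls the unobservable test error, whether or not $f$ belongs to the RKHS.

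### 3.2 Adaptivity

The next result does not use Assumption 3. Let $\mathcal F_s(R)=\{f\in H^s: 0<\|f\|_s\le R\|f\|_0\}$. Every nonzero $f\in H^s$ belongs to such a class.

**Theorem 3.3.** For every regular sequence of designs, every $s\in(t_0,2t_1]$ and every $R$,
$$\sup_{f\in\mathcal F_s(R)}\frac{\|f-u_{\hat t_{\rm KF}}\|_0}{\|f\|_s}\le n^{-s/d+o(1)}.$$
If $R\ge2\omega_1^s$, the same supremum is at least $cn^{-s/d}$ for every reconstruction from the values on any $n$ given points.

**Remark 3.4.** Orders below $s/2$ lose accuracy. Let $0\ne f\in H^s$, $t<s/2$ and $v=f-I_S^tf$. Then $\|v\|_t^2=\langle f,v\rangle_t\le\|f\|_{2t}\|v\|_0$. Together with (8)–(10) below, this gives
$$\mathbb E_S\|v\|_0\ge cD(t)\gtrapprox n^{-2t/d}.$$
So $s/2$ is the smallest order at which the subsample interpolants attain the optimal exponent.

### 3.3 Empirical Bayes

Let $\mathbf y=(f(x_i))_{i\le n}$. The estimator $\hat t_{\rm EB}$ is any minimizer on $I$ of
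$$\ell(t)=\mathbf y^\top\mathbb K_t^{-1}\mathbf y+\log\det\mathbb K_t=N(t)+\log\det\mathbb K_t .$$

**Theorem 3.5.** Suppose that Assumption 3 holds and $s+d/2\le t_1$. For the random design, $\hat t_{\rm EB}\to s+d/2$ in probability.

### 3.4 Discussion

For a Gaussian target with covariance $A^{-\sigma}$, independent of the design, we have $s=\sigma-d/2$. The two limits are then $(\sigma-d/2)/2$ and $\sigma$, as in Chen et al. (2021). Theorems 3.1 and 3.5 show that these limits persist for random points, curved spaces, boundaries and discontinuous coefficients.

One difference from that work should be noted. It uses one fixed sublattice, whereas we average over halves, as the KF algorithm does by resampling. Our lower bound uses this average.

Theorem 3.3 allows KF to select an order larger than $s$. The standard error bounds for that case contain a power of the mesh ratio (Narcowich, Ward and Wendland, 2006), so they lose a power of $n$ at independent points. Our proof avoids this loss by showing that a small KF loss itself certifies the stability of the interpolant.

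## 4 Proof sketch

For $0<h\le1$, define
$$\Phi_{t,h}(g)=\sum_j\omega_j^{2t}\min(1,h\omega_j)^{2t}g_j^2 .$$
Within a factor of two, this equals $\langle g,\lambda(T+\lambda)^{-1}g\rangle_t$, where $T=A^{-t}$ and $\lambda=h^{2t}$. It is thus the quadratic form of the population ridge residual.

The first lemma is the comparison of Li et al. (2023) between interpolation and ridge regression, in a form that is uniform in $t$.

**Lemma 4.1.** Let $h(Y)\le h\le1$, $t\in I$ and $g\in H^t$. Then $v=g-I_Y^tg$ satisfies
$$\|v\|_0\le h^t\|v\|_t,\qquad \|v\|_t^2\le2\Phi_{t,h}(g).$$

The second lemma reverses this comparison on the span of the data.

**Lemma 4.2.** For a regular sequence of designs, $D(t)\gtrapprox\Phi_{t,h_n}(u_t)$, uniformly over all data vectors $\mathbf y\in\mathbb R^n$.

To prove it, we replace $A^{-t}$ by the smaller operator $(\delta^{-2}+A)^{-t}$, with $\delta$ slightly below the typical spacing of the points. The new Gram matrix is comparable to its block diagonal part, with one block for each group in (R3). When a whole group is deleted, the remaining points cannot compensate for its block. Each group is deleted in a fixed fraction of the subsamples.

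The third lemma relates $\Phi_{t,h}(u_t)$ to the target. It does not require $f\in H^t$.

**Lemma 4.3.** Let $h(X)\le h\le1$ and $f\in H^q$ with $q\ge t_0$. Then, for all $t\in I$,
$$\|f-u_t\|_0^2\le C\big(h^{2q}\|f\|_q^2+h^{2t}\Phi_{t,h}(u_t)\big), \tag{4}$$
$$N(t)\le C\big(\Phi_{t,h}(u_t)+h^{-2(t-q)_+}\|f\|_q^2\big). \tag{5}$$

Clusters of points may make $N(t)$ very large when $t>s$. By (5), any such excess also appears in $\Phi_{t,h}(u_t)$, and hence in $D(t)$. We therefore never need to estimate it. Complete proofs are in Appendix A.

## 5 Conclusion

We have determined the exponent of the Kernel Flows loss at scattered points. The method selects half of the smoothness of the target, and the resulting interpolant attains the optimal noiseless exponent.

The rates are determined only up to factors $n^{o(1)}$. We have not treated a single random half, noisy observations, or Euclidean Matérn kernels restricted to a domain, which are not powers of one operator on that domain.

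## Appendix A. Detailed proofs

For $\delta\in(0,\infty]$, let $G_\delta=(\delta^{-2}+A)^{-t}$. Write $G_\delta(x,y)$ for its kernel and $\mathbb G_\delta=G_\delta(X,X)$. For $\mathbf a\in\mathbb R^n$,
$$\mathbf a^\top\mathbb G_\delta\mathbf a=\sum_j(\delta^{-2}+\omega_j^2)^{-t}\Big(\sum_ia_ie_j(x_i)\Big)^2. \tag{6}$$
Hence $\mathbb G_\delta$ increases with $\delta$, and $\mathbb G_\infty=\mathbb K_t$.

### A.1 The three lemmas

*Proof of Lemma 4.1.* The function $v$ vanishes on $Y$. By (2) and Hölder's inequality,
$$\|v\|_0\le h^{t_0}\|v\|_0^{1-t_0/t}\|v\|_t^{t_0/t},$$
which gives the first claim. Orthogonality and the Cauchy–Schwarz inequality then give
$$\|v\|_t^2=\langle g,v\rangle_t\le\Phi_{t,h}(g)^{1/2}\big(\|v\|_t^2+h^{-2t}\|v\|_0^2\big)^{1/2}\le\big(2\Phi_{t,h}(g)\big)^{1/2}\|v\|_t .\qquad\square$$

*Proof of Lemma 4.2.* Fix $\varepsilon\in(0,1/2)$. Take the groups of (R3) and put $\delta=n^{-1/d-2\varepsilon}$. Let $\mathbb D$ be obtained from $\mathbb G_\delta$ by setting all entries between different groups to zero. By Lemma B.1,
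$$\|\mathbb G_\delta-\mathbb D\|\le Cn\exp(-cn^{\varepsilon}),\qquad\lambda_{\min}(\mathbb G_\delta)\ge n^{-C}.$$
So, for large $n$ and all $t\in I$,
$$\tfrac12\mathbb G_\delta\preceq\mathbb D\preceq\tfrac32\mathbb G_\delta\preceq\tfrac32\mathbb K_t. \tag{7}$$

Write $u_t=\sum_ia_ik_t(x_i,\cdot)$ and $I_S^tf=\sum_ib_ik_t(x_i,\cdot)$, where $b_i=0$ for $x_i\notin S$. The blocks $\mathbb D_{JJ}$, indexed by the groups $J$, are positive semidefinite. Therefore
$$\|u_t-I_S^tf\|_t^2=(\mathbf a-\mathbf b)^\top\mathbb K_t(\mathbf a-\mathbf b)\ge\frac23\sum_{J:\,J\cap S=\emptyset}\mathbf a_J^\top\mathbb D_{JJ}\mathbf a_J .$$
The vector $\mathbf a$ does not depend on $S$. Averaging over $S$ and using (7) again, we obtain
$$D(t)\ge\frac{2\pi_\varepsilon}3\,\mathbf a^\top\mathbb D\mathbf a\ge\frac{\pi_\varepsilon}3\,\mathbf a^\top\mathbb G_\delta\mathbf a .$$

The coefficients of $u_t$ are $(u_t)_j=\omega_j^{-2t}\sum_ia_ie_j(x_i)$. By (6), and since $\delta\le h_n$ for large $n$,
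$$\mathbf a^\top\mathbb G_\delta\mathbf a=\sum_j\frac{\omega_j^{4t}(u_t)_j^2}{(\delta^{-2}+\omega_j^2)^t}\ge2^{-t}\Phi_{t,\delta}(u_t)\ge2^{-t}(\delta/h_n)^{2t}\Phi_{t,h_n}(u_t).$$
Here $\delta/h_n=n^{-2\varepsilon+o(1)}$, and $\varepsilon$ is arbitrary. $\square$

*Proof of Lemma 4.3.* The function $g=f-u_t$ lies in $H^{t_0}$ and vanishes on $X$. By (2),
$$\|g\|_0^2\le4^{-t_0}\|g\|_0^2+\sum_{h\omega_j>1/2}(h\omega_j)^{2t_0}g_j^2 .$$
Absorb the first term into the left side and use $g_j^2\le2f_j^2+2(u_t)_j^2$. For $z>1/2$, we have both $z^{2t_0}\le Cz^{2q}$ and $z^{2t_0}\le Cz^{2t}\min(1,z)^{2t}$. This proves (4).

Next, split the sum defining $N(t)$ at $h\omega_j=1$. This gives
$$N(t)\le\Phi_{t,h}(u_t)+2\sum_{h\omega_j\le1}\omega_j^{2t}f_j^2+2h^{-2t}\|g\|_0^2 .$$
The middle sum is at most $h^{-2(t-q)_+}\|f\|_q^2$. Inserting (4) proves (5). $\square$

### A.2 The loss curve

Write $h=h_n$ and $\Phi(t)=\Phi_{t,h}(u_t)$. By (R1), for large $n$ some subset $S$ has $h(S)\le h$, and hence $h(X)\le h$.

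We first record three bounds that hold for any nonzero $f\in H^q$ with $q\ge t_0$.

*The denominator.* By the minimality of $u_{t_0}$ and Lemma 4.1, for large $n$,
$$N(t)^{1/2}\ge\|u_t\|_{t_0}\ge\|u_{t_0}\|_{t_0}\ge\|u_{t_0}\|_0\ge\|f\|_0-h^{t_0}\|f\|_{t_0}\ge\tfrac12\|f\|_0. \tag{8}$$

*The upper bound.* Let $t\le q$. Since $0\le\gamma_q(t)\le t$ and $t+\gamma_q(t)\le q$, we have $\Phi_{t,h}(f)\le h^{2\gamma_q(t)}\|f\|_q^2$. Also $u_t-I_S^tf=I_X^t(f-I_S^tf)$. Lemma 4.1 and (R1) now give
$$D(t)\le\mathbb E_S\|f-I_S^tf\|_t^2\le2\Phi_{t,h}(f)+\mathbb P_S(h(S)>h)\|f\|_t^2\le Ch^{2\gamma_q(t)}\|f\|_q^2. \tag{9}$$

*Saturation.* Since $\omega_j\ge1$, we have $\Phi(t)\ge h^{2t}N(t)$. Combine this with Lemma 4.2. Then use (8) and (9) for $t\le q$, and $\rho_n\le1$ for $t>q$. For all $t\in I$ we obtain
$$h^{2t}\lessapprox\rho_n(t)\le C\,\frac{\|f\|_q^2}{\|f\|_0^2}\,h^{2\gamma_q(t)}. \tag{10}$$
These bounds hold uniformly on each class $\mathcal F_q(R)$.

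*Proof of Theorem 3.1.* Letting $q\uparrow s$ in (10) gives $\rho_n(t)\lessapprox h^{2\gamma_s(t)}$.

For the lower bound, fix $\varepsilon\in(0,1)$. Put $\omega=h^{-(1-\varepsilon)}$ and choose $q$ with $\max\{t_0,s(1-\varepsilon)\}<q<s$. The definition of $\Phi$ gives
$$\sum_{\omega_j>\omega}(u_t)_j^2\le\omega^{-2t}(h\omega)^{-2t}\Phi(t)=h^{2t-4t\varepsilon}\Phi(t).$$
By Assumption 3 and (4),
$$h^{2s(1-\varepsilon)+o(1)}=\sum_{\omega_j>\omega}f_j^2\le2\sum_{\omega_j>\omega}(u_t)_j^2+2\|f-u_t\|_0^2\le Ch^{2t-4t\varepsilon}\Phi(t)+Ch^{2q}.$$
The last term is negligible compared with the left side. Since $\varepsilon$ is arbitrary,
$$\Phi(t)\gtrapprox h^{2(s-t)}. \tag{11}$$

Now apply Lemma 4.2, then (5) with $q\uparrow s$, and then (11):
$$\frac1{\rho_n(t)}\lessapprox\frac{N(t)}{\Phi(t)}\lessapprox1+\frac{h^{-2(t-s)_+}}{h^{2(s-t)}}\le2h^{-2(s-t)_+}.$$
Together with the left side of (10), this gives $\rho_n(t)\gtrapprox h^{2\gamma_s(t)}$. The uniform limit follows because $h=n^{-1/d+o(1)}$.

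Since $t_0<s$, the continuous function $\gamma_s$ has a unique maximizer on $I$, namely the point nearest to $s/2$. Uniform convergence then implies convergence of the minimizers.

Finally, (4) with $q\uparrow s$, (11) and Lemma 4.2 give
$$\|f-u_t\|_0^2\lessapprox h^{2t}\Phi(t)\lessapprox h^{2t}D(t),$$
which is (3). $\square$

### A.3 Adaptivity

*Proof of Theorem 3.3.* Normalize $\|f\|_s=1$ and write $t=\hat t_{\rm KF}$. The order $t^\circ=\max(t_0,s/2)$ lies in $I$, and $\gamma^\circ=\gamma_s(t^\circ)$ is positive. By (10),
$$h^{2t}\lessapprox\rho_n(t)\le\rho_n(t^\circ)\le CR^2h^{2\gamma^\circ}. \tag{12}$$
If $s\ge2t_0$, then $2\gamma^\circ=s$, so $h^{2t}\lessapprox h^s$. If $s<2t_0$, the same inequality holds because $t\ge t_0$.

Suppose first that $t\le s$. Lemma 4.1 gives
$$\|f-u_t\|_0\le\sqrt2\,h^{t+\gamma_s(t)}=\sqrt2\max(h^{2t},h^s)\lessapprox h^s.$$

Suppose next that $t>s$. Lemma 4.2, (12) and (5) give
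$$\Phi(t)\lessapprox\rho_n(t)N(t)\le CR^2h^{2\gamma^\circ}\big(\Phi(t)+h^{2(s-t)}\big).$$
The factor $h^{2\gamma^\circ}$ decays polynomially in $n$. We can therefore absorb $\Phi(t)$ into the left side, which yields $\Phi(t)\le h^{2(s-t)}$ for large $n$. Then (4) gives $\|f-u_t\|_0\le Ch^s$.

For the lower bound, take any $n$ points. Some $g\in\operatorname{span}(e_2,\dots,e_{n+2})$ with $\|g\|_s=1$ vanishes on them, and
$$\|g\|_0\ge\omega_{n+2}^{-s}\ge cn^{-s/d}.$$
The functions $\omega_1^{-s}e_1\pm g$ belong to $\mathcal F_s(R)$, have $H^s$ norm $\sqrt2$, and produce the same data. Any reconstruction has error at least $\|g\|_0$ on one of them. $\square$

### A.4 Empirical Bayes

**Lemma A.1.** Under Assumption 3, fix $t\in I$ with $s<t<s+d/2$. For the random design, $N(t)=o_{\mathbb P}(n)$.

*Proof.* Consider the seminorm $[g]=\|I_X^tg\|_t$. It satisfies $[g]\le\|g\|_t$. By Proposition 2.2 and Lemma B.1, with probability tending to one it also satisfies $[g]\le n^C\max_i|g(x_i)|$ for all $g$.

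Choose $q\in(t_0,s)$ and $\kappa\in(0,1)$ such that
$$\zeta=(1-\kappa)d/2-(t-q)>0.$$
Let $f^{(k)}$ be the part of $f$ with frequencies $2^k\le\omega_j<2^{k+1}$. The series $\sum_{k\ge0}f^{(k)}$ converges uniformly to $f$, and $\|f^{(k)}\|_0\le C2^{-kq}$. Put $\Omega=n^{1/((1-\kappa)d)}$. The low frequencies contribute
$$\sum_{2^k\le\Omega}[f^{(k)}]\le C\Omega^{t-q}=o(\sqrt n).$$

For $2^k>\Omega$, put $\eta=2^{-k}$ and write $f^{(k)}=G_\eta w$. The function $w$ is deterministic, and $\|w\|_0\le C2^{k(2t-q)}$. Let $U$ be the union of the balls of radius $\eta^{1-\kappa}$ around the data points. We treat the parts of $w$ inside and outside $U$ separately.

A fixed point lies in $U$ with probability at most $Cn\eta^{(1-\kappa)d}$. Moreover, $G_\eta$ maps $L^2$ to $H^t$ with norm at most $\eta^t$. Therefore
$$\mathbb E\,\|G_\eta(w1_U)\|_t\le\eta^t\big(\mathbb E\|w1_U\|_0^2\big)^{1/2}\le C\sqrt n\,2^{-k\zeta}.$$
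These bounds sum to $o(\sqrt n)$ over $2^k>\Omega$.

By Lemma B.1, $|G_\eta(w1_{U^c})(x_i)|\le C\exp(-c2^{k\kappa})\|w\|_0$ for every $i$. Hence
$$[G_\eta(w1_{U^c})]\le n^C2^{Ck}\exp(-c2^{k\kappa}),$$
and these bounds sum to $o(1)$ over $2^k>\Omega$. Markov's inequality now gives $N(t)^{1/2}=[f]=o_{\mathbb P}(\sqrt n)$. $\square$

*Proof of Theorem 3.5.* Put $\sigma=s+d/2$. Fix $\varepsilon\in(0,d/2)$ and let $t^\circ=\sigma-\varepsilon$. By Lemma A.1, $N(t^\circ)\le n$ with probability tending to one. We show that then $\ell(t)>\ell(t^\circ)$ for all $t\in I$ outside $(\sigma-2\varepsilon,\sigma+\varepsilon)$, once $n$ is large.

Let $t\le t^\circ-\varepsilon$ and $m=\lfloor n/2\rfloor$. We have $\mathbb K_t\succeq\mathbb K_{t^\circ}$. The vectors $\mathbf a$ with $\sum_ia_ie_j(x_i)=0$ for all $j\le m$ form a subspace of dimension at least $n/2$. On this subspace, (6) gives
$$\mathbf a^\top\mathbb K_t\mathbf a\ge\omega_{m+1}^{2\varepsilon}\,\mathbf a^\top\mathbb K_{t^\circ}\mathbf a.$$
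The min-max principle yields
$$\log\det\mathbb K_t-\log\det\mathbb K_{t^\circ}\ge\varepsilon n\log\omega_{m+1}.$$
The right side exceeds $n$ for large $n$, so $\ell(t)>\ell(t^\circ)$.

Now let $t\ge\sigma+\varepsilon$. By (11), $N(t)\ge\Phi(t)\gtrapprox n^{1+2\varepsilon/d}$. For every order in $I$, the eigenvalues of the Gram matrix lie in $[n^{-C},Cn]$. Both log determinants are thus $O(n\log n)$, and again $\ell(t)>\ell(t^\circ)$. $\square$

## Appendix B. Auxiliary results

**Lemma B.1.** For $0<\delta\le1$ and $t\in I$,
$$|G_\delta(x,y)|\le C\exp\big(-c\operatorname{dist}(x,y)/\delta\big).$$
Under (R2), for large $n$, we have $\lambda_{\min}(\mathbb G_\delta)\ge n^{-C}$ for all $\delta\in[n^{-C_0-1},\infty]$ and $t\in I$.

*Proof.* By the Gamma integral,
$$G_\delta(x,y)=\frac1{\Gamma(t)}\int_0^\infty\tau^{t-1}e^{-\tau/\delta^2}p_\tau(x,y)\,d\tau .$$
With $r=\operatorname{dist}(x,y)$, we have $\tau/(2\delta^2)+cr^2/\tau\ge\sqrt{2c}\,r/\delta$. The remaining integral $\int_0^\infty\tau^{t-1-d/2}e^{-\tau/(2\delta^2)}d\tau$ is bounded, because $t_0>d/2$ and $\delta\le1$. This proves the first claim.

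For the second claim, by monotonicity it suffices to take $\delta=n^{-C_0-1}$. The off-diagonal entries of $\mathbb G_\delta$ are then at most $Ce^{-cn}$ in absolute value. Since $(\delta^{-2}+\omega^2)^{-t}\ge c\delta^{2t}e^{-\omega^2}$, the diagonal entries are at least
$$c\delta^{2t}p_1(x_i,x_i)\ge c\delta^{2t_1}n^{-C_0}.$$
Gershgorin's theorem completes the proof. $\square$

We use the following case of the operator Bernstein inequality with intrinsic dimension (Tropp, 2015, Chapter 7; Minsker, 2017).

**Lemma B.2.** Let $z_1,\dots,z_m$ be i.i.d. in a separable Hilbert space, with $\|z_1\|^2\le B$. Suppose that $\Sigma=\mathbb E\,z_1\otimes z_1$ satisfies $1/2\le\|\Sigma\|\le1$. There are absolute constants $c,C$ such that, for $m\ge CB$,
$$\mathbb P\Big(\Big\|\frac1m\sum_iz_i\otimes z_i-\Sigma\Big\|>\frac12\Big)\le CB\,e^{-cm/B}.$$

*Proof of Proposition 2.2.* Every failure probability below is summable in $n$, so the Borel–Cantelli lemma applies.

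*(R1).* Let $h=(n^{-1}\log^3n)^{1/d}$. Give $H^{t_0}$ the squared norm $\|g\|_0^2+h^{2t_0}\|g\|_{t_0}^2$, and let $z_x$ represent evaluation at $x$. By (1) and dyadic summation,
$$\|z_x\|^2=\sum_j\frac{e_j(x)^2}{1+(h\omega_j)^{2t_0}}\le Ch^{-d}.$$
The quadratic form of $\Sigma$ is $\|g\|_0^2$, and $\|\Sigma\|=(1+(h\omega_1)^{2t_0})^{-1}\in[1/2,1]$ for large $n$.

Each half $S$ is an i.i.d. sample of size $\lfloor n/2\rfloor$. By Lemma B.2, outside an event of probability at most $e^{-c\log^3n}$, every $g$ that vanishes on $S$ satisfies
$$\|g\|_0^2\le\tfrac12\big(\|g\|_0^2+h^{2t_0}\|g\|_{t_0}^2\big).$$
This says that $h(S)\le h$. By Markov's inequality, $\mathbb P_S(h(S)>h)\le e^{-\log^2n}$ except with summable probability.

*(R2).* Two of the points lie within distance $n^{-4/d}$ with probability $O(n^{-2})$. By Markov's inequality, $\min_ip_1(x_i,x_i)<n^{-3/b}$ also has probability $O(n^{-2})$.

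*(R3).* It suffices to treat countably many values of $\varepsilon$ tending to zero. Join two points if their distance is less than $r=n^{-1/d-\varepsilon}$, and take the connected components as the groups.

Let $K=\lceil3/(\varepsilon d)\rceil$. If a component has more than $K$ points, then some point has $K$ others within distance $Kr$. This has probability at most
$$n\big(Cn(Kr)^d\big)^K=O(n^{-2}).$$
For large $n$, a set of at most $K$ points is disjoint from a uniformly drawn half with probability at least $3^{-K}$. This proves (R3) for the full average.

For $M_n$ sampled halves, Chernoff's bound shows that every group is disjoint from at least a fraction $3^{-K}/2$ of them, except with probability at most $n\exp(-3^{-K}M_n/8)$. This is summable because $M_n/\log n\to\infty$. $\square$
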